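# The Minimax Trade-off Between Negative Weights and Data-Driven Tuning for a Periodic Regression in a Besov Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernels of high order lower the bias of a regression estimator, but they give negative weight to some observations. An alternative is to keep the weights nonnegative and let the data tune the smoother. We determine how much either device can gain. The regression is periodic on $\mathbb R^d$ and lies in a ball of $\mathcal B^r_{\infty,q}$ with $r>2$. The design density is bounded above and away from zero, and the errors have a regular density and four moments.

An estimator may select, by any rule, one of $N$ groups of smoothers, and then one of the $Q$ members of that group at each point. The smoothers may be nonlinear, but are $(1+2\eta)$-Lipschitz in the responses for the maximum norm. For a weighted average, this says that the negative weights total at most $\eta$. The minimax root mean integrated squared error of such estimators has exact order

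$$n^{-\frac r{2r+d}}+\frac1Q\,n^{-\frac2{4+d}}\Big[1+\log N+\big(n\eta^{2+d/2}\big)^{\frac d{2r+d}}\Big]^{-\frac{r-2}{4+d}},$$

uniformly in $n,\eta,N,Q$. Thus, with nonnegative weights and global tuning, the optimal rate requires $\log N$ to be of order at least $n^{d/(2r+d)}$. For normal errors we prove a corresponding trade-off for arbitrary estimators, with weights defined by covariances. For normal errors, a uniform design and fixed $\eta>0$, we also find the exact constant on Sobolev balls when $Q=1$ and $\log N=o(n^{d/(2r+d)})$.

**Keywords and phrases.** bias reduction, negative weights, tuning, minimax risk, Besov spaces.

**JEL classifications.** C13; C14.

**AMS-MS classifications.** 62G08, 62G20, 62C20.

## 1 Introduction

Suppose that we observe independent pairs $(X_t,Y_t)$, $t=1,\dots,n$, satisfying

$$Y_t=m(X_t)+u_t,\tag{1}$$

where $X_t$ has $d$ components and $u_t$ has mean zero. The local constant, or Nadaraya-Watson, estimator of $m(x)$ averages the responses with weights proportional to $K((X_t-x)/h)$. If $K\ge0$, its worst-case error over a class of smoothness $r>2$ is of order $n^{-2/(4+d)}$ at best. The optimal rate is $n^{-r/(2r+d)}$ (Stone (1982)).

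Lee (2014) seeks to close this gap while avoiding the negativity of higher order kernels. Her local constant estimators use the finite difference kernels $M_k$ of Mynbaev and Martins-Filho (2010), and smoothness is measured in Besov spaces. For $k\ge2$ and a seed kernel with a finite second moment, however, $M_k$ has second moment zero and must take negative values. The question behind that paper therefore remains. How much bias reduction is possible with little or no negative weight?

For fixed positive linear methods the obstruction is classical (Korovkin (1960); see Devroye and Penrod (1984) for kernel density estimators). Estimators in use are not fixed, though. The data choose bandwidths, metrics and parametric guides (Glad (1998), Martins-Filho et al. (2008)), sometimes separately at each point (Lepski et al. (1997)). Such choices can lower the order of the bias with a nonnegative kernel, as Abramson (1982) showed for densities. A complete answer must allow for arbitrary tuning rules.

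Our first and main contribution is the exact minimax rate as a function of three resources: the negative weight $\eta$, the number $N$ of global choices, and the number $Q$ of local choices (Theorem 1). It holds for periodic regressions in a ball of $\mathcal B^r_{\infty,q}$, $r>2$, with a design density bounded above and below and regular errors. For $\eta=0$ and $N=Q=1$ it returns the familiar rate $n^{-2/(4+d)}$. Its content is the behavior away from that case. For instance, a global choice among polynomially many nonnegative smoothers gains only a power of $\log n$. Up to a logarithm, and for $q=\infty$, the lower bound also holds at fixed regressions, almost surely and on most of the domain (Theorem 2).

Our second contribution shows that tuning hides negative weights without removing them. With normal errors, any estimator has weights given by its covariances with the responses. These obey the trade-off of Theorem 1 with no credit for tuning (Theorem 3).

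Our third contribution concerns constants. Take normal errors, a uniform design, a periodic Sobolev ball and fixed $\eta>0$. Then neither nonlinearity nor global tuning with $\log N=o(n^{d/(2r+d)})$ improves asymptotically on trimmed local constant estimators (Theorem 4).

Among related results, Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the trade-off between bias and variance for arbitrary estimators, without reference to signs of weights. Arbour et al. (2026) penalize the negative weights of linear smoothers and give upper bounds on the error. We know of no published minimax rate in terms of a budget of negative weight, with or without tuning.

The main lower bound rests on a contraction argument. We build the regression from parabolic bumps of random heights. Cutting off the tops of the bumps changes the law of the data by a controlled amount. After the cut, each smoother acts as a strict contraction on the vector of heights, and it is accurate only if that vector is nearly a fixed point. A contraction has few approximate fixed points. Each candidate therefore serves an exponentially small fraction of the regressions.

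Section 2 defines the estimators and states the basic lemmas. Section 3 gives the rates, Section 4 the exact constant, and Section 5 a summary. All proofs are in the appendix.

## 2 A class of tuned smoothers

### 2.1 Finite differences and Besov spaces

To set boundary effects aside, we work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and identify functions on it with periodic functions on $\mathbb R^d$. Fix $r>2$, $1\le q\le\infty$, $L>0$ and an integer $k>r/2$. Put

$$\Delta^{2k}_yg(x)=\sum_{s=-k}^kc_{k,s}\,g(x+sy),\qquad c_{k,s}=(-1)^{s+k}\binom{2k}{s+k},$$

and, for continuous $g$,

$$\|g\|_{\mathcal B^r_{\infty,q}}=\|g\|_\infty+\Big\{\int_{\mathbb R^d}\big(|y|^{-r}\|\Delta_y^{2k}g\|_\infty\big)^q\frac{dy}{|y|^d}\Big\}^{1/q},$$

with a supremum when $q=\infty$. Let $\mathcal M$ be the set of periodic functions of norm at most $L$. We use three standard facts.

- **(F1)** Each $m\in\mathcal M$ is in $C^2$. Its second partial derivatives $g$ satisfy $\|g\|_\infty\le C$ and $\|\Delta_y^{2k}g\|_\infty\le C|y|^{r-2}$ (Triebel (1983), Chapter 2).
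- **(F2)** On a cube of side $H\le1$, each $m\in\mathcal M$ is uniformly within $CH^r$ of a polynomial of degree less than $2k$ (Whitney's inequality; Brudnyi (1970)).
- **(F3)** For each $N\ge1$ there are $g_1,\dots,g_N\in\mathcal M$ such that every $m\in\mathcal M$ is within $C(1+\log N)^{-(r-2)/d}$ of one of them in the $C^2$ norm (Edmunds and Triebel (1996), Section 3.3). For $N=1$ we take $g_1=0$.

If $J\ge1$, $\|g\|_\infty\le1$, and the derivatives of $g$ of order $2k$ are bounded by $J^{2k}$, the definitions give

$$\|\Delta^{2k}_yg\|_\infty\le C\min\{1,(J|y|)^{2k}\},\qquad\|g\|_{\mathcal B^r_{\infty,q}}\le CJ^r.\tag{2}$$

Given a smooth, compactly supported seed $K_0$ with integral one, the kernel of Mynbaev and Martins-Filho (2010) in $d$ dimensions is

$$M_k(x)=-\frac1{c_{k,0}}\sum_{1\le|s|\le k}\frac{c_{k,s}}{|s|^d}K_0(x/s).$$

With $M_{k,H}=H^{-d}M_k(\cdot/H)$, a change of variables gives

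$$M_{k,H}*g(x)-g(x)=-\frac1{c_{k,0}}\int K_0(z)\,\Delta^{2k}_{Hz}g(x)\,dz.\tag{3}$$

### 2.2 Assumptions and estimators

**Assumption 1:** The $X_t$ are IID on $\mathbb T^d$ with density $f$, where $0<f_0\le f\le f_1<\infty$.

**Assumption 2:** The $u_t$ are IID and independent of the design, with $Eu_t=0$ and $Eu_t^4<\infty$. They have a positive density $p_u$ satisfying

$$\int\frac{p_u(v-s)^2}{p_u(v)}\,dv\le1+C_us^2\quad\text{for }|s|\le1.$$

**Assumption 3:** $m\in\mathcal M$, with $r>2$.

No smoothness is required of $f$. Assumption 2 covers normal, logistic and Laplace errors. The positive constants $c,C$ may change from line to line. They may depend on $d,r,q,k,L$ and the constants in these assumptions, but not on $n,\eta,N,Q$.

Write $X=(X_1,\dots,X_n)$. A measurable function $T(x;X,y)$ is an **$\eta$-smoother** if, for all $x$, $X$ and $y,y'\in\mathbb R^n$,

$$|T(x;X,y)-T(x;X,y')|\le(1+2\eta)\max_t|y_t-y_t'|.\tag{4}$$

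We abbreviate $T(x;X,Y)$ to $T(x)$. A function $g$ in the place of $y$ stands for the vector $(g(X_t))_t$. We write $a_\pm=\max(\pm a,0)$.

**Lemma 1**

*(a) If $T=\sum_tw_t(x;X)y_t$ with $\sum_tw_t=1$, then $T$ is an $\eta$-smoother if and only if $\sum_t(w_t)_-\le\eta$.*

*(b) If $T$ is nondecreasing in each $y_t$ and commutes with adding a constant to all responses, then $T$ is a $0$-smoother.*

*(c) If $T$ is an $\eta$-smoother and $g$ is a fixed function, then the guided smoother $g(x)+T(x;X,y-g)$ is an $\eta$-smoother.*

Part (b) is due to Crandall and Tartar (1980). It covers Nadaraya-Watson estimators with nonnegative kernels, nearest neighbor averages and local medians. It also covers their maxima, minima and compositions. Condition (4) with $\eta=0$ is the stability condition used in approximate dynamic programming by Gordon (1995).

Let $\mathcal E_n(\eta,N,Q)$ be the class of all estimators

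$$\hat m(x)=T_{\hat\lambda,\hat\jmath(x)}(x).$$

Here $\{T_{\lambda,j}:\lambda\le N,\ j\le Q\}$ is any family of $\eta$-smoothers, $\hat\lambda$ is any measurable function of the data, and $\hat\jmath(x)$ is any measurable function of the data and $x$. Cross-validation over $N$ specifications has $Q=1$. A local choice among dyadic bandwidths in $[1/n,1]$ has $Q=O(\log n)$.

### 2.3 Two basic bounds

Define

$$\rho_n=n^{-\frac r{2r+d}},\qquad D_n=n^{\frac d{2r+d}},\qquad\varepsilon_n(B)=n^{-\frac2{4+d}}B^{-\frac{r-2}{4+d}},\qquad\kappa_J=\Big(\frac{J^{2r+d}}n\Big)^{\frac2{4+d}}.$$

Direct calculation gives

$$\varepsilon_n(D_n)=\rho_n,\qquad J^{-r}\kappa_J=\varepsilon_n(J^d),\qquad nJ^{-2r}\kappa_J^{2+d/2}=J^d.\tag{5}$$

Also, $\kappa_J\le1$ if and only if $J^d\le D_n$.

Fix $\gamma\in(0,1)$ and a closed cube $U\subset(0,1)^d$ of volume at least $1-\gamma/3$. Let $\chi$ be smooth and compactly supported in $(0,1)^d$, with $0\le\chi\le1$ and $\chi=1$ on $U$. For an integer $J\ge1$, define a smooth random function on $\mathbb T^d$ by

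$$Z_J\Big(\frac{i+z}J\Big)=\chi(z)\Big(\alpha_i+\beta_i\cdot z-\theta_i\frac{|z|^2}d\Big),\qquad i\in\{0,\dots,J-1\}^d,\quad z\in[0,1)^d.$$

The $\alpha_i$, the $\theta_i$ and the components of the $\beta_i$ are IID with density $\cos^2(\pi s/2)$ on $[-1,1]$. They are independent of the design and the errors.

**Lemma 2** *Suppose Assumptions 1-2 hold. There is $c_\gamma>0$ with the following property. Let $m=m_0+AZ_J$, where $m_0$ is a fixed bounded measurable function. Let $A,\kappa\in(0,1]$ and $D=J^d$ satisfy*

$$nA^2\kappa^{2+d/2}\le D,\qquad\log N\le D,\qquad4\eta\le\kappa.$$

*Then, for any family of $\eta$-smoothers, with probability at least $1-e^{-2D}$,*

$$\max_{\lambda\le N}\ \operatorname{vol}\Big\{x:\min_{j\le Q}|T_{\lambda,j}(x)-m(x)|\le\frac{c_\gamma A\kappa}Q\Big\}\le\gamma.$$

*If $\kappa=1$, this holds for arbitrary measurable $T_{\lambda,j}$.*

For the matching constructions, write $\|g\|_{(4)}=(E\int g^4)^{1/4}$.

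**Lemma 3** *Suppose Assumptions 1-3 hold, and let $J$ be a positive integer with $J^d\le D_n$.*

*(a) For a constant $C_1$, there is a linear $(C_1\kappa_J)$-smoother $T$ with*

$$\sup_{m\in\mathcal M}\|T-m\|_{(4)}\le C\varepsilon_n(J^d).$$

*Its weights either sum to one or all vanish.*

*(b) If $J^d\le1+\log N$, there are $0$-smoothers $T_1,\dots,T_N$ with*

$$\sup_{m\in\mathcal M}\min_\lambda\|T_\lambda-m\|_{(4)}\le C\varepsilon_n(J^d).$$

*If $N=1$, then $T_1$ is linear with nonnegative weights.*

## 3 Minimax rates

Define

$$R(\hat m)=\sup_{m\in\mathcal M}\big(E_m\|\hat m-m\|_2^2\big)^{1/2},\qquad R_n(\eta,N,Q)=\inf_{\hat m\in\mathcal E_n(\eta,N,Q)}R(\hat m),$$

and put

$$B_\eta=(n\eta^{2+d/2})^{\frac d{2r+d}},\qquad B=1+\log N+B_\eta.$$

Along a sequence $(\eta_n,N_n,Q_n)$ we write $B(n)$ for $B$. The following theorem is our main result.

**Theorem 1** *Suppose Assumptions 1-3 hold. For all $n,N,Q\ge1$ and $\eta\ge0$,*

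$$c\Big(\rho_n+\frac{\varepsilon_n(B)}Q\Big)\le R_n(\eta,N,Q)\le C\Big(\rho_n+\frac{\varepsilon_n(B)}Q\Big).$$

Negative weight and global tuning are thus substitutes: a negative weight $\eta$ is worth as much as adding $B_\eta$ to $\log N$. Negative weight of order $n^{-2/(4+d)}$ does not improve the rate, whereas any fixed $\eta>0$ gives the optimal rate. A local choice among $Q$ smoothers divides the error by $Q$, until the optimal rate is reached.

**Corollary 1** *Suppose Assumptions 1-3 hold.*

*(a) $R_n(\eta_n,N_n,Q_n)=O(\rho_n)$ if and only if $\liminf Q_n^{(4+d)/(r-2)}B(n)/D_n>0$. When $Q_n=1$, the condition is*

$$\liminf_{n\to\infty}\Big(\eta_n+\frac{\log N_n}{n^{d/(2r+d)}}\Big)>0.$$

*(b) Fix $a\ge0$. Let $T_\vartheta$, $\vartheta\in[0,1]^p$, be $0$-smoothers with*

$$|T_\vartheta(x;X,y)-T_{\vartheta'}(x;X,y)|\le n^a(1+\|y\|_\infty)\|\vartheta-\vartheta'\|_\infty.$$

*For all large $n$, uniformly in $p\ge1$, every data-driven $\hat\vartheta$ satisfies*

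$$R(T_{\hat\vartheta})\ge c_a\,n^{-\frac2{4+d}}(p\log n)^{-\frac{r-2}{4+d}}.$$

The threshold $D_n=\rho_n^{-d/r}$ is the order of the metric entropy of $\mathcal M$ at accuracy $\rho_n$. So, on the logarithmic scale, a rate-optimal list of nonnegative smoothers must be as long as a list of fixed functions that approximates all of $\mathcal M$.

For example, let $d=1$ and $r=4$, and suppose only one resource is used. Passing from $n^{-2/5}$ to $n^{-4/9}$ requires $\eta\ge c$, or $\log N\ge cn^{1/9}$, or $Q\ge cn^{2/45}$.

The least favorable regression in Theorem 1 may change with $n$. The next theorem keeps the regression fixed and allows the tuning to be done with knowledge of it.

**Theorem 2** *Suppose Assumptions 1-2 hold, $r>2$, $q=\infty$ and $\gamma\in(0,1)$. There are a constant $c'_\gamma>0$ and probability measures $\Pi$ on $\mathcal M$ and $\Pi_\infty$ on $C^\infty(\mathbb T^d)$ with the following properties. For each $n$, take any family $\{T_{\lambda,j}:\lambda\le N_n,\ j\le Q_n\}$ of $\eta_n$-smoothers.*

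*(a) If $B(n)=o(D_n)$, then for $\Pi$-almost every $m$, almost surely, for all large $n$,*

$$\max_\lambda\ \operatorname{vol}\Big\{x:\min_j|T_{\lambda,j}(x)-m(x)|\le\delta_n\Big\}\le\gamma,\tag{6}$$

*where $\delta_n=c'_\gamma\,\varepsilon_n(B(n)+\log n)/Q_n$.*

*(b) Suppose $\eta_n=0$, $\log N_n=O(\log n)$ and $Q_n=n^{o(1)}$. Then for $\Pi_\infty$-almost every $m$, almost surely, (6) holds for all large $n$ with a sequence $\delta_n=n^{-2/(4+d)-o(1)}$.*

The selection rules that attain the bound of Theorem 1 consult a pilot estimator with negative weights. We now show that, for normal errors, some implicit negativity is unavoidable. For any estimator with $R(\hat m)<\infty$, define

$$w_t(x)=\sigma^{-2}E_m[\hat m(x)u_t\mid X],\qquad\nu(\hat m)=\sup_{m\in\mathcal M}E\int\sum_t(w_t(x))_-\,dx,$$

where $\sigma^2=Eu_t^2$. Such covariances are familiar from the theory of degrees of freedom (Efron (2004)). For a linear estimator, the $w_t$ are its ordinary weights.

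**Theorem 3** *Suppose Assumptions 1-3 hold and $u_t\sim\mathcal N(0,\sigma^2)$. For all $n\ge1$ and $\eta\ge0$,*

$$c\big(\rho_n+\varepsilon_n(1+B_\eta)\big)\le\inf_{\hat m:\ \nu(\hat m)\le\eta}R(\hat m)\le C\big(\rho_n+\varepsilon_n(1+B_\eta)\big).$$

*In particular, every sequence of estimators with $R(\hat m_n)=O(\rho_n)$ has $\liminf\nu(\hat m_n)>0$.*

No continuity or other structure is required of $\hat m$ in this theorem.

## 4 Local constant estimator

We turn to the Sobolev ball

$$\mathcal S=\Big\{m:\ |m^{(0)}|\le L,\ \ \sum_{j\in\mathbb Z^d}|2\pi j|^{2r}|m^{(j)}|^2\le L^2\Big\},$$

where $m^{(j)}$ are the Fourier coefficients of $m$. For real $K\in L_1(\mathbb R^d)\cap L_2(\mathbb R^d)$, let $\mathcal FK(\omega)=\int e^{-\mathrm i\omega\cdot y}K(y)\,dy$ and

$$b(K)=\sup_{\omega\ne0}\frac{|1-\mathcal FK(\omega)|}{|\omega|^r},\qquad\mathcal P(\eta)=\inf\big\{b(K)^2+\|K\|_2^2:\ \|K\|_1\le1+2\eta\big\}.$$

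Finiteness of $b(K)$ forces $\int K=1$, so the constraint says that $\int K_-\le\eta$. Define $h_n$ and $s_n$ by

$$s_n=Lh_n^r=\sigma(nh_n^d)^{-1/2}.$$

**Theorem 4** *Suppose Assumptions 1-2 hold with $f\equiv1$ and $u_t\sim\mathcal N(0,\sigma^2)$. Fix $r>2$ and $\eta>0$, and let $\log N_n=o(D_n)$. Then $\mathcal P(\eta)<\infty$ and*

$$\lim_{n\to\infty}s_n^{-2}\inf_{\hat m\in\mathcal E_n(\eta,N_n,1)}\ \sup_{m\in\mathcal S}E_m\|\hat m-m\|_2^2=\mathcal P(\eta).$$

*Trimmed local constant estimators with a fixed kernel and bandwidth $h_n$ come arbitrarily close to this constant.*

This is a constrained counterpart of the theorem of Pinsker (1980). It gives an optimality property to the form of estimator studied by Lee (2014), although the best kernel need not be an $M_k$ with a nonnegative seed.

## 5 Summary

For periodic regressions of Besov smoothness $r>2$, under Assumptions 1-2, we have found the exact rates at which negative weights, global tuning and local tuning reduce the minimax error. Global tuning replaces negative weights only when the logarithm of the number of candidates has the order of the entropy of the class. With normal errors, the negative weights then reappear in the covariances between the estimator and the responses.

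The estimators in our upper bounds use $r$, $L$ and $f_0$, and serve to show that the lower bounds are sharp. Boundary effects and sharp rates in the uniform norm are not treated.

## Appendix - Proofs

### Lemma 1

*Proof.* In (a), the smallest Lipschitz constant is $\sum|w_t|=1+2\sum(w_t)_-$. In (b), put $\delta=\|y-y'\|_\infty$. Then $y'_t-\delta\le y_t\le y'_t+\delta$ for all $t$, so $T(y')-\delta\le T(y)\le T(y')+\delta$. Part (c) follows directly from (4). □

### Lemma 2

*Proof.* **Step 1: coordinates adapted to a point.** Fix $z_0\in U$ and put

$$x_i=(i+z_0)/J,\qquad\phi(z)=\chi(z)\big(1-|z-z_0|^2/d\big).$$

Let $\phi_i(x)=\phi(Jx-i)$ on cell $i$, and let $\phi_i$ vanish elsewhere. The $\phi_i$ have disjoint supports and satisfy

$$0\le\phi_i\le1,\qquad\phi_i(x_i)=1,\qquad\operatorname{vol}\{\phi_i>1-\kappa\}\le C\kappa^{d/2}/D.\tag{7}$$

Set

$$\alpha_i'=\alpha_i-\theta_i(1-|z_0|^2/d),\qquad\beta_i'=\beta_i-2\theta_iz_0/d.$$

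On cell $i$ we then have $Z_J=\chi(z)(\alpha_i'+\beta_i'\cdot z)+\theta_i\phi(z)$. This change of variables has Jacobian one. Hence $(\alpha_i',\beta_i',\theta_i)$ has a density bounded by one, and $(\alpha_i',\beta_i')\in[-3,3]^{d+1}$.

Let $\ell=\lceil\gamma D/3\rceil$ and $\delta=c_\gamma A\kappa/Q$. Let $\mathcal A(z_0)$ be the event that, for some $\lambda$, some set $\mathcal I$ of $\ell$ cells and some indices $(j_i)_{i\in\mathcal I}$,

$$|T_{\lambda,j_i}(x_i;X,Y)-m(x_i)|\le\delta\quad\text{for all }i\in\mathcal I.\tag{8}$$

**Step 2: cutting off the tops.** Define

$$\bar m=m-A\sum_i\theta_i(\phi_i-1+\kappa)_+.$$

Let $P$ be the joint law of the coefficients, $X$ and $Y$. Let $\bar P$ be their law when $Y_t=\bar m(X_t)+u_t$ instead. The target in (8) is $m$ under both laws.

By (7), $|m-\bar m|\le A\kappa\le1$ and $\int(m-\bar m)^2f\le CA^2\kappa^{2+d/2}$. Conditioning on the coefficients and using Assumption 2,

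$$\bar E\Big(\frac{dP}{d\bar P}\Big)^2\le\big(1+CA^2\kappa^{2+d/2}\big)^n\le e^{CD}.$$

The Cauchy-Schwarz inequality gives

$$P(\mathcal A(z_0))^2\le e^{CD}\,\bar P(\mathcal A(z_0)).\tag{9}$$

**Step 3: contraction.** Work under $\bar P$ and fix $\lambda$, $\mathcal I$ and $(j_i)$. Fix also $X$, the errors, the coefficients outside $\mathcal I$, and $(\alpha_i',\beta_i')_{i\in\mathcal I}$. Then $\bar m$ depends on $\theta=(\theta_i)_{i\in\mathcal I}$ only through the term

$$A\sum_{i\in\mathcal I}\theta_i\min(\phi_i,1-\kappa).$$

Suppose that $\theta$ and $\theta'$ both satisfy (8), and put $\tau=\|\theta-\theta'\|_\infty$. The two response vectors differ by at most $(1-\kappa)A\tau$ in each coordinate. At an index $i$ attaining $\tau$, the two values of $m(x_i)$ differ by $A\tau$. By (4) and $4\eta\le\kappa$,

$$A\tau\le2\delta+(1+2\eta)(1-\kappa)A\tau\le2\delta+(1-\kappa/2)A\tau.$$

Thus $\tau\le4c_\gamma/Q$. If $\kappa=1$ the response vectors coincide, and this conclusion does not need (4).

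The vectors $\theta$ satisfying (8) therefore lie in a cube of side $4c_\gamma/Q$. Integrating over $(\alpha_i',\beta_i')_{i\in\mathcal I}$ with the density bound of Step 1 shows that (8) has $\bar P$-probability at most $(4\cdot6^{d+1}c_\gamma/Q)^\ell$.

**Step 4: counting.** There are at most $N2^DQ^\ell$ choices of $\lambda,\mathcal I,(j_i)$. If $4\cdot6^{d+1}c_\gamma\le1$, it follows that

$$\bar P(\mathcal A(z_0))\le(2e)^D\,(4\cdot6^{d+1}c_\gamma)^{\gamma D/3}.$$

By (9), we can choose $c_\gamma$ so that $P(\mathcal A(z_0))\le(\gamma/3)e^{-2D}$ for all $D\ge1$ and $z_0\in U$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-2D}$ the set

$$U'=\{z_0\in U:\mathcal A(z_0)\text{ occurs}\}$$

has volume at most $\gamma/3$.

For $z_0\in U\setminus U'$ and any $\lambda$, fewer than $\gamma D/3$ of the points $x_i$ satisfy $\min_j|T_{\lambda,j}(x_i)-m(x_i)|\le\delta$. Integrate the fraction of such points over $z_0\in[0,1)^d$. The complement of $U$, the set $U'$ and the set $U\setminus U'$ each contribute at most $\gamma/3$. □

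### Lemma 3

*Proof.* Put $H=1/J$, $h^*=(J^{2r-4}/n)^{1/(4+d)}$ and $h=1/\lceil1/h^*\rceil$. Since $J^d\le D_n$, we have $h^*\le H$. Hence

$$\tfrac12n^{-\frac1{4+d}}\le h\le H,\qquad(h/H)^2\le\kappa_J,\qquad h^2H^{r-2}+(nh^d)^{-1/2}\le C\varepsilon_n(J^d).\tag{10}$$

Extend the sample periodically to $\mathbb R^d$. For a half-open lattice cube $\Gamma$, let $\bar y_\Gamma$ and $\bar X_\Gamma$ be the average response and average position of the observations in $\Gamma$. Let $J_0$ be an integer depending only on $k$ and $d$, chosen below.

Let $\Omega$ be the event that each lattice cube $\Gamma$ of side $h$ or $H/J_0$ contains at least $nf_0\operatorname{vol}(\Gamma)/2$ observations. Chernoff's bound and (10) give

$$P(\Omega^c)\le Ch^{-d}e^{-cnh^d}\le Cn^{-2}.$$

On $\Omega^c$, which depends only on $X$, we set all smoothers to zero. This adds at most $Cn^{-1/2}\le C\varepsilon_n(J^d)$ to each error norm. On $\Omega$, where we work from now on,

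$$\big(E[\bar u_\Gamma^4\mid X]\big)^{1/4}\le C\big(n\operatorname{vol}(\Gamma)\big)^{-1/2}.\tag{11}$$

**A nonnegative smoother.** As in Hall et al. (1999), we use nonnegative weights whose first moment vanishes. Let $\Gamma_0$ be the cube of side $h$ containing $x$. Consider the $2^d$ cubes $\Gamma=\Gamma_0+hv$, $v\in\{-1,1\}^d$.

The vectors $\bar X_\Gamma-x$ lie one in each orthant, so no hyperplane separates them from the origin. Hence there are $\mu_\Gamma\ge0$ with $\sum\mu_\Gamma=1$ and $\sum\mu_\Gamma\bar X_\Gamma=x$. Take the solution of least Euclidean norm, and put $Sy(x)=\sum\mu_\Gamma\bar y_\Gamma$. Taylor's formula and (11) give

$$|Sg(x)-g(x)|\le Ch^2\sup_{|x'-x|\le2\sqrt d\,h}|\nabla^2g(x')|,\qquad\|Su\|_{(4)}\le C(nh^d)^{-1/2}.\tag{12}$$

**Part (b).** With $g_\lambda$ from (F3), let $T_\lambda y=g_\lambda+S(y-g_\lambda)$. These are $0$-smoothers, and

$$T_\lambda Y-m=Su+(I-S)(g_\lambda-m).$$

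For some $\lambda$ we have $\|\nabla^2(g_\lambda-m)\|_\infty\le CH^{r-2}$. Now use (10) and (12).

**Part (a).** Divide each cube of side $H$ into $J_0^d$ subcubes $\Gamma$. By Markov's inequality for polynomials, we can choose $J_0$ so that every polynomial $\mathsf p$ of degree less than $2k$ oscillates on each subcube by at most half of its maximum modulus on the cube. That maximum is then at most $2\max_\Gamma|\bar{\mathsf p}_\Gamma|$.

On the cube, let $Vy$ be the polynomial minimizing $\sum_\Gamma(\bar y_\Gamma-\bar{\mathsf p}_\Gamma)^2$. The map $V$ is linear, reproduces these polynomials, and satisfies $|Vy|\le C\max_\Gamma|\bar y_\Gamma|$ on the cube. By (F2), $\|Vm-m\|_\infty\le CH^r$.

Put $Gy=M_{k,H}*Vy$. Since $M_k$ is smooth with compact support,

$$\sup_{|x'-x|\le2\sqrt d\,h}|\nabla^2Gy(x')|\le CH^{-2}\max_\Gamma|\bar y_\Gamma|,\tag{13}$$

where the maximum runs over a bounded number of subcubes near $x$. Moreover,

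$$\nabla^2(Gm-m)=(\nabla^2M_{k,H})*(Vm-m)+\big(M_{k,H}*\nabla^2m-\nabla^2m\big).$$

By (3) and (F1), this is bounded by $CH^{r-2}$.

Let $T=S+(I-S)G$, a two-bandwidth form of twicing (see Stuetzle and Mittal (1979)). It reproduces constants. By (12) and (13), $|Ty(x)|\le(1+C(h/H)^2)\|y\|_\infty$, so $T$ is a $(C_1\kappa_J)$-smoother. Finally,

$$TY-m=Su+(I-S)(Gm-m)+(I-S)Gu.$$

By (11)-(13), the three terms have norms at most $C(nh^d)^{-1/2}$, $Ch^2H^{r-2}$ and $C(nH^d)^{-1/2}$. The result follows from (10). □

### Theorem 1

*Proof.* For $\eta>0$ we have $\kappa_J=\eta\,(J/B_\eta^{1/d})^{(4r+2d)/(4+d)}$, and the exponent exceeds 2. Thus, for a constant $c_1>0$ and all $\eta\ge0$,

$$J\ge2B_\eta^{1/d}\ \Rightarrow\ \kappa_J\ge4\eta,\qquad\quad J^d\le c_1B_\eta\ \Rightarrow\ C_1\kappa_J\le\eta.\tag{14}$$

**Lower bound.** Take $\gamma=1/2$ and $m_0=0$ in Lemma 2. By (2), there is $a_0\in(0,1]$ such that $m=AZ_J\in\mathcal M$ whenever $A=a_0J^{-r}$. When the lemma applies, the error exceeds $c_\gamma A\kappa/Q$ on half of the domain with probability at least $1-e^{-2}$. The maximum risk dominates the Bayes risk, so $R(\hat m)\ge cA\kappa/Q$.

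First take $J=\lceil D_n^{1/d}\rceil$ and $\kappa=1$, and let the family consist of $\hat m$ alone. Then $nA^2\le J^d$, and we obtain

$$R(\hat m)\ge c\rho_n\quad\text{for every estimator.}\tag{15}$$

Next take $J=\lceil2B^{1/d}\rceil$ and $\kappa=\kappa_J$. If $\kappa_J>1$, then $B\ge cD_n$ and (15) suffices. Otherwise (5) and (14) verify the conditions of Lemma 2. Every $\hat m\in\mathcal E_n(\eta,N,Q)$ then satisfies

$$R(\hat m)\ge c\,\varepsilon_n(J^d)/Q\ge c\,\varepsilon_n(B)/Q.$$

**Upper bound.** Lemma 3(a) with $J=\lfloor D_n^{1/d}\rfloor$ gives a pilot $m^*$ with $\|m^*-m\|_{(4)}\le C\rho_n$. Now let $J\ge1$ be the largest integer with

$$J^d\le\min\big\{D_n,\ \max(1+\log N,\ c_1B_\eta)\big\},$$

and put $\varepsilon=\varepsilon_n(J^d)$. Then $\rho_n\le\varepsilon\le C(\rho_n+\varepsilon_n(B))$.

By (14), one of the two parts of Lemma 3 supplies at most $N$ $\eta$-smoothers with $\min_\lambda\|T_\lambda-m\|_{(4)}\le C\varepsilon$. Let $\hat\lambda$ minimize $\|T_\lambda-m^*\|_4$. For every $\lambda$,

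$$\|T_{\hat\lambda}-m^*\|_4\le\|T_\lambda-m\|_4+\|m^*-m\|_4.$$

Hence $\|T_{\hat\lambda}-m^*\|_{(4)}\le C\varepsilon$.

Let $Q'=\lceil Q/2\rceil$. Let the numbers $\zeta_j$ run through $\pm l/(Q'-l)$, $0\le l<Q'$; there are at most $Q$ of them. For $z\ge0$, take $l=\lfloor Q'z/(1+z)\rfloor$. The derivative of $v/(1-v)$ is at most $(1+z)^2$ on $[0,z/(1+z)]$. By the mean value theorem and symmetry,

$$\min_j|z-\zeta_j|\le2(1+|z|)^2/Q\quad\text{for all }z\in\mathbb R.$$

Put $T_{\lambda,j}=T_\lambda+\varepsilon\zeta_j$, and let $\hat\jmath(x)$ minimize $|T_{\hat\lambda,j}(x)-m^*(x)|$. Apply the last display with $z=(m^*(x)-T_{\hat\lambda}(x))/\varepsilon$, whose integrated fourth moment is bounded. This gives $(E\|\hat m-m^*\|_2^2)^{1/2}\le C\varepsilon/Q$. Hence $R(\hat m)\le C(\rho_n+\varepsilon_n(B)/Q)$. □

### Corollary 1

*Proof.* For (a), use Theorem 1 and the identities

$$\frac{\varepsilon_n(B)}{Q\rho_n}=\Big(\frac{Q^{(4+d)/(r-2)}B}{D_n}\Big)^{-\frac{r-2}{4+d}},\qquad\frac{B_\eta}{D_n}=\eta^{\frac{d(4+d)}{4r+2d}}.$$

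For (b), round $\hat\vartheta$ to a grid of mesh $1/\lceil n^{a+2}\rceil$. The rounded estimator belongs to $\mathcal E_n(0,N,1)$ with $\log N\le C_ap\log n$. Since $E\|Y\|_\infty^2\le Cn$, rounding changes $R$ by at most $Cn^{-3/2}=o(\rho_n)$. Now apply Theorem 1. □

### Theorem 2

*Proof.* Let $Z_1,Z_2,Z_4,\dots$ be independent. Sums over $J$ run over the powers of two.

(a) Let $\Pi$ be the law of $m=a_1\sum_JJ^{-r}Z_J$. By (2) and $2k>r$,

$$\|\Delta_y^{2k}m\|_\infty\le Ca_1\sum_JJ^{-r}\min\{1,(J|y|)^{2k}\}\le Ca_1|y|^r.$$

Thus $m\in\mathcal M$ for a small $a_1\in(0,1]$, which may depend on $\gamma$.

Let $J$ be the least power of two with $J\ge2(B(n)+\log n)^{1/d}$. For large $n$ we have $\kappa_J\le1$. Condition on the other terms of the series and take their sum as $m_0$. By (5) and (14), Lemma 2 applies with $A=a_1J^{-r}$ and $\kappa=\kappa_J$. Hence (6) fails with probability at most $e^{-2J^d}\le n^{-2}$. The Borel-Cantelli lemma and Fubini's theorem give (a).

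(b) Let $\Pi_\infty$ be the law of $\sum_Je^{-\sqrt J}Z_J$. This series converges uniformly with all its derivatives. Let $J$ be the least power of two with $J^d\ge\log N_n+\log n$. Apply Lemma 2 conditionally, with $A=e^{-\sqrt J}$ and $\kappa=n^{-2/(4+d)}$. Since $J=O(\log n)$, we have $A=n^{-o(1)}$. Conclude as in (a). □

### Theorem 3

*Proof.* For $N=Q=1$, the estimator constructed for Theorem 1 is linear, and its negative weights total at most $\eta$. This gives the upper bound.

For the lower bound, take $\gamma=1/2$, $J=\lceil2(1+B_\eta)^{1/d}\rceil$ and $\kappa=\kappa_J\ge4\eta$. By (15) we may suppose that $\kappa\le1$. Let $m=A(\xi+Z_J)$, where $\xi$ is one more independent coefficient with the same density. Here $A=a_0J^{-r}$, with $a_0$ small enough that $m\in\mathcal M$.

Fix $x=(i+z_0)/J$ with $z_0\in U$, and let $g=\phi_i-(1-\kappa)$, with $\phi_i$ as in (7). Then $g(x)=\kappa$ and $0\le g_-\le1$. There is a direction $v$ in the space of coefficients, with $|v|\le C$, along which $m$ has derivative $Ag$. Let $-\Psi$ be the derivative of the log prior density along $v$. Each coefficient has Fisher information $\pi^2$, so $E\Psi^2\le C$.

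For fixed data, the joint density is continuously differentiable and compactly supported in the coefficients. We integrate by parts along $v$, as in the van Trees inequality (Gill and Levit (1995)). For almost every such $x$, this gives

$$E\Big[(m(x)-\hat m(x))\Big(\Psi-\frac A{\sigma^2}\sum_tg(X_t)u_t\Big)\Big]=A\kappa.$$

Write $g=g_+-g_-$, and move the term in $g_-$ to the right. By the definition of $w_t$,

$$\begin{aligned}E\Big[(m(x)-\hat m(x))\Big(\Psi-\frac A{\sigma^2}\sum_tg_+(X_t)u_t\Big)\Big]&=A\kappa+A\,E\sum_tg_-(X_t)w_t(x)\\&\ge A\kappa-A\,E\sum_t(w_t(x))_-.\end{aligned}$$

By (5) and (7), the second factor on the left has second moment at most $C+CnA^2\kappa^{2+d/2}J^{-d}\le C$. The points $x$ considered fill a set of volume at least $5/6$. Integrating over them and using the Cauchy-Schwarz inequality,

$$C\,R(\hat m)\ge A\big(\tfrac56\kappa-\eta\big)\ge\tfrac12A\kappa\ge c\,\varepsilon_n(1+B_\eta).$$

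The last assertion follows as in Corollary 1(a). □

### Theorem 4

*Proof.* Write $\Lambda=1+2\eta$, $h=h_n$ and $K_{[t]}=t^{-d}K(\cdot/t)$. Call a function band-limited if its Fourier transform has compact support.

**Step 1: convenient kernels.** Take real band-limited Schwartz functions $G^0\ge0$ and $G^1$, with $\int G^0=1$ and $\mathcal FG^1=1$ near the origin. The kernel $G=G^0+G^1_{[t]}-G^0*G^1_{[t]}$ satisfies

$$1-\mathcal FG=(1-\mathcal FG^0)\big(1-\mathcal FG^1(t\,\cdot)\big),$$

so $b(G)<\infty$. By continuity of translation in $L_1$, $\|G\|_1\to1$ as $t\to\infty$. Hence $\mathcal P(\eta)<\infty$.

The infimum defining $\mathcal P(\eta)$ is unchanged if $K$ must be band-limited with $\|K\|_1<\Lambda$. To see this, replace $K$ by $(1-\delta)K*G''_{[t]}+\delta G'$, where $G',G''$ are kernels as above and $\|G'\|_1<\Lambda$. Take $\delta$ small, then $\|G''\|_1$ near one, and then $t$ small. The claim follows from convexity, Young's inequality and

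$$b(K*G''_{[t]})\le b(K)+\Lambda t^rb(G'').$$

**Step 2: upper bound.** For such a $K$, let

$$\tilde K(x)=\sum_j\mathcal FK(2\pi hj)e^{2\pi\mathrm ij\cdot x}$$

be the periodization of $K_{[h]}$. Then $\int\tilde K=1$, $\|\tilde K\|_1\le\|K\|_1$, $\|\tilde K\|_\infty\le Ch^{-d}$ and $h^d\|\tilde K\|_2^2\to\|K\|_2^2$.

Let $\hat f$, $\hat g$ and $\hat a$ be the sample means of $\tilde K(x-X_t)$, $\tilde K(x-X_t)Y_t$ and $|\tilde K(x-X_t)|$. Fix $\delta\in(0,1)$. Put $\hat m=\hat g/\hat f$ if $\hat f\ge\max(1-\delta,\hat a/\Lambda)$, and $\hat m=0$ otherwise. This is an $\eta$-smoother.

By Bernstein's inequality, trimming occurs at a given $x$ with probability at most $Ce^{-cnh^d}$. It therefore contributes $o(s_n^2)$ to the risk. Without trimming, $|\hat m-m|\le|\hat g-m\hat f|/(1-\delta)$. Also,

$$E\|\hat g-m\hat f\|_2^2\le\|\tilde K*m-m\|_2^2+\frac{\sigma^2}n\|\tilde K\|_2^2+\frac1n\int\tilde K(y)^2\|m(\cdot-y)-m\|_2^2\,dy.$$

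Uniformly on $\mathcal S$, the first term is at most $b(K)^2s_n^2$, and the second is $(\|K\|_2^2+o(1))s_n^2$. The third is at most

$$Cs_n^2\int|K(z)|\min(1,|hz|^2)\,dz=o(s_n^2).$$

As $K$ and $\delta$ are arbitrary, the upper bound follows.

**Step 3: duality.** Fix $0<\tau<\tau'<\mathcal P(\eta)^{1/2}$. Let $\psi=(\psi_l)$ range over finite collections of real functions in $C_c^\infty(\mathbb R^d)$ satisfying

$$(2\pi)^{-d}\sum_l\int|\omega|^{2r}|\mathcal F\psi_l(\omega)|^2d\omega<1.\tag{16}$$

On $\mathcal K=\{K\in L_2:\|K\|_1\le\Lambda\}$, put

$$\Phi(K,\psi)=\sum_l\|\psi_l-K*\psi_l\|_2^2+\|K\|_2^2.$$

Multiples of $\chi(y/t)\cos(\omega_0\cdot y)$ concentrate at the frequencies $\pm\omega_0$ as $t\to\infty$. Together with Plancherel's identity, this shows that $\sup_\psi\Phi(K,\psi)=b(K)^2+\|K\|_2^2$.

The set $\mathcal K\cap\{\|K\|_2^2\le\mathcal P(\eta)\}$ is convex and weakly compact. The functions $\Phi(\cdot,\psi)$ are convex and weakly lower semicontinuous. They form a convex family, since rescaled collections can be joined. Under these conditions the minimum over $K$ and the supremum over $\psi$ may be exchanged (Fan (1953)). Outside the compact set, $\Phi>\mathcal P(\eta)$. Thus some $\psi$ satisfies $\Phi(K,\psi)\ge\tau'^2$ for all $K\in\mathcal K$.

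The convex set of vectors $((\psi_l-K*\psi_l)_l,-K)$, $K\in\mathcal K$, is therefore at distance at least $\tau'$ from the origin. By separation, there are $a_l,e\in L_2$ with $\sum_l\|a_l\|_2^2+\|e\|_2^2\le1$ such that

$$g(0)-\int K(g+e)\ge\tau'\quad\text{for all }K\in\mathcal K,\qquad\text{where }g(y)=\sum_l\int a_l(z)\psi_l(z-y)\,dz.$$

This means that $g(0)-\Lambda\|g+e\|_\infty\ge\tau'$.

Truncating the $a_l$ to a large ball changes $g$ by a uniformly small amount and gives it compact support. Next, set $e=0$ outside a ball of radius $R_0$ containing the supports of $g$ and of all $a_l,\psi_l$. After changing $e$ on a null set, we have

$$g(0)-\Lambda\sup_y|g(y)+e(y)|\ge\tau.\tag{17}$$

**Step 4: a prior.** Let $W_l$ be independent white noises on the torus of side $1/h$, and put

$$m(x)=s_n\sum_l\int\psi_l(z-x/h)\,W_l(dz).$$

The Fourier coefficients of $m$ are Gaussian and independent up to conjugation, with

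$$E|m^{(j)}|^2=s_n^2h^d\sum_l|\mathcal F\psi_l(2\pi hj)|^2.$$

By (16), the mean of $\sum_j|2\pi j|^{2r}|m^{(j)}|^2$ has a limit less than $L^2$. Its variance is $O(h^d)$, and $m^{(0)}\to0$ in probability. Hence $P(m\in\mathcal S)\to1$.

**Step 5: lower bound.** Let $J=\lfloor1/(3R_0h)\rfloor$ and $D=J^d$, which has the order of $D_n$. Fix $x$, put $x_i=x+i/J$ for $i\in\{0,\dots,J-1\}^d$, and condition on $X$. In the Hilbert space indexing the standard Gaussian family $((W_l)_l,u/\sigma)$, consider

$$v_i=\Big(\big(a_l(\cdot-x_i/h)\big)_l,\ \big(\sigma^{-1}s_n\,e((X_t-x_i)/h)\big)_t\Big).$$

These vectors have disjoint supports, and they are nonzero by (17). The quantity $\bar v^2=D^{-1}\sum_i|v_i|^2$ satisfies $E\bar v^2\le1$.

Decompose the Gaussian family as $\sum_i\theta_iv_i$ plus an independent remainder, and fix the remainder. The variables $|v_i|\theta_i$ are independent standard normals. A unit change in $\theta_i$ changes $m(x_i)$ by $s_ng(0)$ and leaves the other $m(x_{i'})$ unchanged. It changes $Y_t$ by $s_n(g+e)((X_t-x_i)/h)$.

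For an $\eta$-smoother $T_\lambda$, let $F(\theta)=(m(x_i)-T_\lambda(x_i))_i$. By (4) and (17),

$$\|F(\theta)-F(\theta')\|_\infty\ge\tau s_n\|\theta-\theta'\|_\infty.$$

The preimage of a cube of side $t$ thus lies in a cube of side $t/(\tau s_n)$. Covering by cubes, we see that taking preimages multiplies volume by at most $(\tau s_n)^{-D}$. Passing to the coordinates $|v_i|\theta_i$ multiplies volume by $\prod_i|v_i|\le\bar v^D$.

Among sets of given volume, a centered ball has the largest standard normal probability. For $\delta\in(0,1)$ it follows that

$$P\Big(D^{-1}|F|^2\le(1-\delta)\tau^2s_n^2/\bar v^2\ \Big|\ X\Big)\le P\big(\chi^2_D\le(1-\delta)D\big)\le e^{-\delta^2D/4}.$$

Here $\chi_D^2$ is a chi-square variable with $D$ degrees of freedom, and the last inequality is from Lemma 1 of Laurent and Massart (2000).

Take a union bound over $\lambda$. Since $m$ is independent of $X$ and $E\bar v^{-2}\ge1$, for large $n$ and uniformly in $x$,

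$$E\Big[1_{\{m\in\mathcal S\}}\min_\lambda\frac1D\sum_i\big(T_\lambda(x_i)-m(x_i)\big)^2\Big]\ge(1-\delta)\tau^2s_n^2\Big(P(m\in\mathcal S)-N_ne^{-\delta^2D/4}\Big).$$

The last factor tends to one. Integrating over $x$ shows that every selection rule has maximum risk at least $(1-\delta-o(1))\tau^2s_n^2$ on $\mathcal S$. Let $\delta\downarrow0$ and $\tau^2\uparrow\mathcal P(\eta)$. □
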